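\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\hG}{\widehat\Gamma}

\title{A Sketch of Size $k$ Can Use $k^2/2$ Known Margins:\\
The Minimax Cost of Estimating Control Variate Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

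\begin{abstract}
Known margins, such as the norms of the data vectors, reduce the variance of
estimates from a random projection. The best control variate estimator (CVE)
matches the asymptotic variance of the maximum likelihood estimator (MLE), but
its weights depend on the unknown data. We determine the minimax cost of not
knowing them. For a Gaussian sketch of size $k$ and any $m$ linear margins, we
give an unbiased estimator whose variance is within a factor $1+O(v/k+m/k^2)$ of
the best CVE once $k\ge C(1+v+\sqrt m)$. Here $v\le m$ measures how strongly the
margins concentrate on one direction. The factor and the threshold are optimal
up to absolute constants, and involve no logarithms or condition numbers. When
$v=o(k)$ and $2m/k^2\to\alpha$, the asymptotic minimax factor is exactly
$1/(1-\alpha)$ for $\alpha<1$, and is infinite otherwise. For data with a power
law spectrum, a ridge version uses known norms to improve the $1/k$ rate itself.
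\end{abstract}

\section{INTRODUCTION}

A sketch is often stored together with a few exact facts about the data. Li et
al.\ (2006) used the norms of two vectors in an MLE for their inner product, and
Kang (2021) and Verma et al.\ (2022) used such margins as control variates. Kang
et al.\ (2026) showed that the two methods are equivalent in exponential
families: the asymptotic variance of the MLE equals the variance of the CVE with
optimal weights. We call this common value the \emph{oracle variance}.
\emph{Two problems separate it from what a small sketch can deliver.}

{\bf Problem One:} The optimal weights are functions of the unknown inner
products. As Kang et al.\ point out, the variance formula no longer applies once
the weights are estimated. Their fixed point algorithm leads to the MLE, whose
guarantee is asymptotic in the sketch size $k$.

{\bf Problem Two:} A data set usually has far more margins than the sketch has
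columns. With $N$ vectors there are $N$ norms, and all of them can carry
information about a single inner product. The usual regression for the weights
has only $k$ observations, so it cannot fit $k$ or more margins.

{\bf This paper determines how many margins a sketch of size $k$ can use, and at
what cost.} For margins that are spread over many directions, the answer is
$k^2/2$.

\subsection{REVIEW OF GAUSSIAN SKETCHES}

Let $X\in\R^{N\times d}$ have rows $x_1,\dots,x_N$ and Gram matrix
$\Sigma=XX^T$. The sketch has columns $y_s=Xg_s$ for $1\le s\le k$, where the
$g_s$ are independent standard Gaussian vectors. The $y_s$ are thus a sample
from the zero-mean Normal family with covariance $\Sigma$. Given symmetric
$N\times N$ matrices $F_0,\dots,F_M$, we want to estimate
\[
\theta=\tr(F_0\Sigma)\quad\text{from the sketch and the known margins}\quad
\mu_a=\tr(F_a\Sigma),\quad 1\le a\le M .
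\]
Squared norms, inner products, squared distances and their sums have this form.

\subsection{CONTRIBUTIONS AND ORGANIZATION}

{\bf Contribution One:} We give an unbiased estimator, {\tt CV-Pair}, that
nearly attains the oracle variance at finite $k$. It fits the weights on
\emph{pairs} of columns. The guarantee depends on the number $m$ of independent
margins and on a \emph{leverage} $v\le m$, defined in Section~\ref{sec:setup}.

\begin{theorem}[Informal Theorems~\ref{thm:upper}, \ref{thm:lower}
and~\ref{thm:sharp}]
The best achievable worst case ratio of mean squared error to oracle variance is
$1+\Theta(v/k+m/k^2)$ when $k$ exceeds a large multiple of $v+\sqrt m$. It is
infinite when $k$ is below a small multiple. For $v=o(k)$, its asymptotic value
is $1/(1-2m/k^2)$.
\end{theorem}

The classical counterpart is the factor $(k-2)/(k-m-2)$ for regression on $m$
jointly Normal control variates (Lavenberg and Welch, 1981). For general control
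variates, Portier and Segers (2019) reach the oracle variance with
$m=o(\sqrt k)$. Leluc et al.\ (2021) give finite sample bounds, and allow larger
$m$ when the optimal weights are sparse. We allow $m$ of order $k^2$ with no
assumption on the weights.

Both ingredients of the estimator have precedents. Splitting the sample to
remove bias appears in Avramidis and Wilson (1993) and Altonji and Segal (1996).
Regression on pairs is a diagonal-deleted form of the Normal theory weights of
Anderson (1973) and Browne (1974), and resembles the regression of Haseman and
Elston (1972). What is new is that the combination works, and is optimal, with
quadratically many margins.

{\bf Contribution Two:} We prove matching lower bounds and find the exact
asymptotic constant. The lower bounds cover biased estimators and all linear
sketches chosen independently of the data.

The upper bounds require control of a random Gram matrix on an arbitrary
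subspace of symmetric matrices. The case of diagonal matrices is close to a key
step in ellipsoid fitting (Bandeira et al., 2023). Amsel et al.\ (2025) obtain a
square root saving, up to logarithms, for approximating a matrix from a linear
family. Their algorithm uses adaptive matrix-vector products, which are
unavailable here. We use the operator method of Bandeira et al.\ (2026), which
is related to earlier moment bounds of Haagerup and Thorbj{\o}rnsen (1999). We
add an almost orthogonality argument that removes a logarithm, and an inverse
moment bound that makes a variance guarantee possible.

{\bf Contribution Three:} We apply the results to known norms. We give full rank
data for which $k=O(\sqrt N)$ yields an arbitrarily large gain over the two-norm
MLE on every pair. For Gaussian data with covariance eigenvalues $j^{-\gamma}$,
$\gamma>1$, we obtain mean squared error $O(k^{-\gamma}\log k)$.

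Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:main} states
the main results. Section~\ref{sec:disc} discusses them, Section~\ref{sec:apps}
treats known norms, and Section~\ref{sec:concl} concludes. All proofs are in
Appendix~\ref{app}.

\section{BACKGROUND AND PROBLEM SETUP}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, $\ip{A}{A'}=\tr(A^TA')$ for matrices,
$x_+=\max(x,0)$, and $1/0=\infty$. The letter $C$ denotes absolute constants
that may change between occurrences.

\subsection{REVIEW OF THE ORACLE VARIANCE}

Put $B=X^TF_0X$, $A_a=X^TF_aX$ and $A(c)=\sum_ac_aA_a$. Then $\theta=\tr B$ and
$\mu_a=\tr A_a$. These matrices are unknown, but each
$g_s^TA_ag_t=y_s^TF_ay_t$ is observed, and likewise for $B$. For symmetric $A$
let $z_s(A)=g_s^TAg_s-\tr A$. It has mean zero, and
$\E[z_s(A)z_s(A')]=2\ip{A}{A'}$. The CVE with fixed weights $c$ is
\begin{equation}\label{eq:cve}
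\hat\theta(c)=\frac1k\sum_{s=1}^k\Big[y_s^TF_0y_s-\sum_ac_a(y_s^TF_ay_s-\mu_a)\Big]
=\theta+\frac1k\sum_{s=1}^kz_s\big(B-A(c)\big).
\end{equation}
With $L=\operatorname{span}\{A_a\}$, the oracle variance is therefore
\[
\sigma^2=\frac2k\min_{A\in L}\|B-A\|_F^2 .
\]
For nonsingular $\Sigma$, this is also the Cram\'er--Rao bound given the margins
(Kang et al., 2026).

\subsection{DIMENSION, LEVERAGE, AND THE LOSS FACTOR}

Let $m=\dim L$, and let $E_1,\dots,E_m$ be an orthonormal basis of $L$. The
\emph{leverage} of $L$ is
\[
v=\|V\|_\op,\qquad V=\sum_{a=1}^mE_a^2 .
\]
The matrix $V$ has trace $m$, does not depend on the basis, and increases with
$L$. Hence $v\le\min\{m,(\operatorname{rank}\Sigma+1)/2\}$. The norms of $m$
orthogonal vectors have $v=1$. The inner products of one vector with $m$ others,
all orthogonal, have $v=m/2$.

To allow any number of margins, we include a ridge parameter $\lambda\ge0$. Let
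$\Gamma_{ab}=\ip{A_a}{A_b}$, let $c_\lambda$ minimize
$\|B-A(c)\|_F^2+\lambda|c|^2$, and put
\begin{gather*}
\sigma_\lambda^2=\frac2k\|B-A(c_\lambda)\|_F^2,\qquad
V_\lambda=\sum_{a,b}\big((\Gamma+\lambda I)^+\big)_{ab}A_aA_b,\\
m_\lambda=\tr V_\lambda,\qquad v_\lambda=\|V_\lambda\|_\op .
\end{gather*}
Here the superscript $+$ is the pseudoinverse. At $\lambda=0$ these quantities
are $\sigma^2$, $V$, $m$ and $v$.

Finally, for $0<T\le\infty$, define the \emph{minimax loss factor}
\[
\Lambda_T(k,m,v)=\sup_{N,\,F_0,\dots,F_m}\ \inf_{\hat\theta}\ \sup_X\
\E\min\Big\{T,\frac{(\hat\theta-\theta)^2}{\sigma^2}\Big\}.
\]
The infimum is over all, possibly randomized, functions of the sketch and the
margins. The inner supremum is over data in any dimension with $\sigma>0$ and
leverage at most $v$. The case $T=\infty$ is mean squared error. Letting
$k\to\infty$ and then $T\to\infty$ is the usual way to define an asymptotic
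minimax risk.

\section{THE COST OF ESTIMATING THE WEIGHTS}\label{sec:main}

For $s\ne t$ we have $\E(g_s^TAg_t)^2=\|A\|_F^2$. Every pair of columns thus
gives an unbiased estimate of the function that the optimal weights minimize.
This leads to Algorithm~\ref{alg}.

\begin{algorithm}[h]
\KwIn{Sketch $y_1,\dots,y_k$, margins $\mu_a$, number of folds $2\le J\le k$,
ridge $\lambda\ge0$}
Split $\{1,\dots,k\}$ into folds $I_1,\dots,I_J$ whose sizes differ by at most
one\;
\For{$i=1,\dots,J$}{
With $n=k-|I_i|$, let $\hat c^{(i)}$ be the minimum norm minimizer of
\[
\binom n2^{-1}\sum_{s<t;\ s,t\notin I_i}
\Big(y_s^TF_0y_t-\sum_ac_a\,y_s^TF_ay_t\Big)^2+\lambda|c|^2
\]
}
\Return $\displaystyle\hat\theta=\frac1k\sum_{i=1}^J\sum_{s\in I_i}
\Big[y_s^TF_0y_s-\sum_a\hat c^{(i)}_a(y_s^TF_ay_s-\mu_a)\Big]$\;
\caption{Control Variates Fitted on Pairs ({\tt CV-Pair})\label{alg}}
\end{algorithm}

\begin{theorem}\label{thm:upper}
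There is an absolute constant $C$ such that the following holds for all $X$ and
$F_0,\dots,F_M$. If $k\ge C(1+v_\lambda+\sqrt{m_\lambda})$, then {\tt CV-Pair}
is unbiased and
\[
\E\big(\hat\theta-\hat\theta(c_\lambda)\big)^2\le
CJ\Big(\frac{v_\lambda}k+\frac{m_\lambda}{k^2}\Big)\sigma_\lambda^2 .
\]
If moreover $\lambda=0$, then
$\displaystyle\Var\hat\theta\le\Big[1+CJ\Big(\frac vk+\frac m{k^2}\Big)\Big]\sigma^2$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For $k\ge2$ and $1\le v\le m$,
\[
\Lambda_\infty(k,m,v)\ge\max\bigg\{\Big(1-\frac vk\Big)_+^{-1},\
\Big(1-\frac{2(m-1)}{k(k+1)}\Big)_+^{-1}\bigg\}.
\]
The second bound holds for every $v>0$.
\end{theorem}

Taking $J=2$ and combining the two theorems gives the order of the loss.

\begin{corollary}
Let $k\ge2$ and $1\le v\le m$. If $k\ge C(v+\sqrt m)$, then
$\Lambda_\infty(k,m,v)-1$ is within absolute constant factors of $v/k+m/k^2$. If
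$k\le\max\{v,\sqrt{m-1}\}$, then $\Lambda_\infty(k,m,v)=\infty$.
\end{corollary}

For small leverage, the second bound of Theorem~\ref{thm:lower} is exact.

\begin{theorem}\label{thm:sharp}
Let $m_k\ge1$ and $v_k>0$ satisfy $2m_k/k^2\to\alpha<\infty$ and $v_k/k\to0$.
Then
\[
\lim_{T\to\infty}\liminf_{k\to\infty}\Lambda_T(k,m_k,v_k)
=\lim_{T\to\infty}\limsup_{k\to\infty}\Lambda_T(k,m_k,v_k)
=\frac1{(1-\alpha)_+}.
\]
More precisely, fix $J$ with $\beta=\alpha/(1-1/J)^2<1$. For each finite $T$,
the worst case risk of {\tt CV-Pair} with $\lambda=0$ is at most
$1/(1-\beta)+o(1)$.
\end{theorem}

The difficulty is that the $\binom n2$ rows of the regression are built from
only $n$ independent vectors. We view the design matrix as an operator on
Gaussian polynomials and split it into three parts, which raise, preserve and
lower the Hermite degree. After normalization, the first part is nearly an
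isometry, and the other two have norms of order $\sqrt{v/k}$ and $\sqrt m/k$, up
to vanishing errors (Lemma~\ref{lem:ops}). So the regression is usually well
conditioned. A volume argument controls the rare event that it is nearly
singular (Lemma~\ref{lem:small}). For Theorem~\ref{thm:sharp}, the same
splitting gives a geometric series for the fitted weights. The lower bounds
reduce the problem to Gaussian linear regressions with $k$ and $k(k+1)/2$
observations.

\section{DISCUSSION}\label{sec:disc}

{\bf Observation 1:} The variance bound in Theorem~\ref{thm:upper} is purely
multiplicative. It remains informative however much of the variance the margins
remove. If $\sigma=0$, then {\tt CV-Pair} returns $\theta$ exactly, almost
surely.

{\bf Observation 2:} The fitted weights are linear in $F_0$. Hence
$\hat\theta=\sum_{s,t}Q_{st}\,y_s^TF_0y_t$ for a symmetric $k\times k$ matrix
$Q$ that does not depend on the target. After $J$ least squares problems are
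factored, every inner product is estimated by applying $Q$, in place of $I/k$,
to two rows of the sketch. No root finding is needed.

{\bf Observation 3:} A different sketch cannot avoid the lower bounds. Suppose
that for each ambient dimension $D$, a $D\times k$ sketching matrix is chosen
independently of the data and shown to the estimator. Then
Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:sharp} still
hold, with the same $\sigma^2$. See Appendix~\ref{app:lower}.

\section{APPLICATIONS TO KNOWN NORMS}\label{sec:apps}

In this section the margins are $|x_1|^2,\dots,|x_N|^2$, so $A_a=x_ax_a^T$, and
$J=2$. For unit vectors, $\Gamma$ is the entrywise square $\Sigma\circ\Sigma$.
If it is invertible, then $V=X^T(\Gamma^{-1}\circ\Sigma)X$, and the Schur
product theorem gives
\[
v\le\|\Sigma\|_\op/\lambda_{\min}(\Sigma\circ\Sigma).
\]

Our first example is a low dimensional signal with high dimensional noise. If
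$r\ge4$ is a power of $4$, then $\R^r$ has $r/2+1$ orthonormal bases such that
vectors from different bases have squared inner product $1/r$ (Calderbank et
al., 1997). List their vectors as $u_1,\dots,u_N$, where $N=r(r/2+1)$. For
$0<\eta<1$, put $x_a=(\sqrt{1-\eta}\,u_a,\sqrt\eta\,e_a)\in\R^{r+N}$.

\begin{corollary}\label{cor:noise}
These data have rank $N$. If $k\ge C\sqrt N$, then {\tt CV-Pair} with
$\lambda=0$ estimates every inner product without bias and with variance at most
$32\eta/k$.
\end{corollary}

By comparison, the MLE of Li et al.\ (2006) has asymptotic variance
$(1-\Sigma_{ij}^2)^2/(k(1+\Sigma_{ij}^2))$. This is at least $0.45/k$ for all
$i\ne j$, however small $\eta$ is.

Our second example allows $N$ to be much larger than $k^2$.

\begin{corollary}\label{cor:power}
For each $\gamma>1$ there are constants $\kappa_\gamma,C_\gamma$ such that the
following holds in every dimension $d$. Let $x_1,\dots,x_N,x,x'$ be independent
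centered Gaussian vectors with covariance $\operatorname{diag}(j^{-\gamma})$,
all of which are sketched. Let $k\ge\kappa_\gamma$,
$N\ge C_\gamma k^{2\gamma}/\delta$ and $\lambda=N(\kappa_\gamma/k)^\gamma$. With
probability at least $1-\delta$ over $x_1,\dots,x_N$,
\[
\E\big(\hat\theta-\ip{x}{x'}\big)^2\le C_\gamma k^{-\gamma}\log k,
\]
where the expectation is over $x$, $x'$ and the sketch.
\end{corollary}

Growing families of control variates are known to improve the Monte Carlo rate
in integration (Oates et al., 2017; Portier and Segers, 2019).
Corollary~\ref{cor:power} shows that the stored norms of other data points form
such a family for inner products.

\section{CONCLUSION AND FUTURE WORK}\label{sec:concl}

The variance shared by the MLE and the optimal CVE can be attained uniformly, up
to a factor $1+o(1)$, exactly when $v=o(k)$ and $m=o(k^2)$. For margins of small
leverage, the $k$ columns of a sketch are worth $k^2/2$ independent observations
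for fitting the weights.

{\bf Limitations:} The upper bounds concern Gaussian sketches and
{\tt CV-Pair}. We make no claim about the MLE itself at finite $k$. The lower
bounds are worst case over margins, so a particular data set may be easier. The
exact constant is proved for the asymptotic risk, and only its order is proved
for mean squared error. The absolute constants are not optimized, and we report
no experiments.

{\bf Future Work (Other Sketches):} The identity $\E(g_s^TAg_t)^2=\|A\|_F^2$
needs only independent isotropic columns. It is natural to ask whether
Theorem~\ref{thm:upper} extends to sparse projections and feature hashing.

{\bf Future Work (Large Leverage):} The exact loss factor when $v/k$ and $m/k^2$
both have positive limits remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Altonji, J. and Segal, L. (1996). Small-sample bias in GMM estimation of
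covariance structures. \emph{J. Bus. Econ. Statist.} 14.
\item Amsel, N., Avi, P., Chen, T., Duman Keles, F., Hegde, C., Musco, C.,
Musco, C., and Persson, D. (2025). Query efficient structured matrix learning.
arXiv:2507.19290.
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over
a symmetric convex set and some probability inequalities. \emph{Proc. Amer.
Math. Soc.} 6.
\item Anderson, T. W. (1973). Asymptotically efficient estimation of covariance
matrices with linear structure. \emph{Ann. Statist.} 1.
\item Avramidis, A. and Wilson, J. (1993). A splitting scheme for control
variates. \emph{Oper. Res. Lett.} 14.
\item Bandeira, A., Kunisky, D., Nizi\'c-Nikolac, P., Pesenti, L., and Wang, R.
(2026). Matrix concentration and equivalent operators on Fock spaces.
arXiv:2610.01982.
\item Bandeira, A., Maillard, A., Mendelson, S., and Paquette, E. (2023).
Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.
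\item Browne, M. (1974). Generalized least squares estimators in the analysis of
covariance structures. \emph{South African Statist. J.} 8.
\item Calderbank, A., Cameron, P., Kantor, W., and Seidel, J. (1997).
$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean
line-sets. \emph{Proc. London Math. Soc.} 75.
\item Diaconis, P., Eaton, M., and Lauritzen, S. (1992). Finite de Finetti
theorems in linear models and multivariate analysis. \emph{Scand. J. Statist.}
19.
\item Haagerup, U. and Thorbj{\o}rnsen, S. (1999). Random matrices and
$K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4.
\item Haseman, J. and Elston, R. (1972). The investigation of linkage between a
quantitative trait and a marker locus. \emph{Behav. Genet.} 2.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University
Press.
\item Kang, K. (2021). Correlations between random projections and the bivariate
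normal. \emph{Data Min. Knowl. Discov.} 35.
\item Kang, K., Wang, K., Zhang, D., Pratap, R., Verma, B. D., and Wong, B.
(2026). It's all in the (exponential) family: an equivalence between maximum
likelihood estimation and control variates for sketching algorithms.
\emph{AISTATS}. arXiv:2601.22378.
\item Lavenberg, S. and Welch, P. (1981). A perspective on the use of control
variables to increase the efficiency of Monte Carlo simulations.
\emph{Management Sci.} 27.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.
\item Leluc, R., Portier, F., and Segers, J. (2021). Control variate selection
for Monte Carlo integration. \emph{Stat. Comput.} 31.
\item Li, P., Hastie, T., and Church, K. (2006). Improving random projections
using marginal information. \emph{COLT}.
\item Oates, C., Girolami, M., and Chopin, N. (2017). Control functionals for
Monte Carlo integration. \emph{J. R. Stat. Soc. B} 79.
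\item Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing
number of control variates. \emph{J. Appl. Probab.} 56.
\item Stein, E. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\item Verma, B. D., Pratap, R., and Thakur, M. (2022). Variance reduction in
feature hashing using MLE and control variate method. \emph{Mach. Learn.} 111.
\end{list}}

\appendix
\section{PROOFS}\label{app}

\subsection{PRELIMINARY FACTS AND LEMMAS}

We use four standard facts.
\begin{enumerate}
\item[(F1)] The $L^1$ and $L^2$ norms of Gaussian polynomials of degree at most
$8$ are equivalent, with absolute constants (Janson, 1997).
\item[(F2)] A standard Gaussian vector lies within distance $u$ of a given set
of measure at least $1/2$ with probability at least $1-e^{-u^2/2}$ (Ledoux and
Talagrand, 1991).
\item[(F3)] For symmetric matrices,
$\|\sum_jT_j\|_\op\le\max_j\sum_l\|T_jT_l\|_\op^{1/2}$. This is the
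Cotlar--Stein lemma (Stein, 1993).
\item[(F4)] If $Z$ is centered Normal, then $\E\min\{T,(Z-x)^2\}$ is smallest at
$x=0$ (Anderson, 1955).
\end{enumerate}

{\bf Normalization.} Weights in $\ker\Gamma$ do not affect \eqref{eq:cve}, so we
discard them when $\lambda=0$. We then choose coordinates for $c$ that are
orthonormal for the form $\Gamma+\lambda I$, and rename the $A_a$ and $\Gamma$
accordingly. Dropping the subscript $\lambda$ from $m,v,V$, we have
\[
\Gamma\preceq I,\qquad V=\sum_aA_a^2\preceq vI,\qquad \tr V=m,
\]
and the penalty is $c^T(I-\Gamma)c$. The first condition is Bessel's inequality
$\sum_a\ip{A_a}{Y}^2\le\|Y\|_F^2$. For $n$ columns, put
\[
\nu=\binom n2,\qquad
\hG_{ab}=\frac1\nu\sum_{s<t}(g_s^TA_ag_t)(g_s^TA_bg_t).
\]

{\bf Gaussian polynomials.} Let $\cP_p$ denote vector valued polynomials of
degree at most $p$ in $g_1,\dots,g_n$. For these, $\ip{f}{f'}=\E[f^Tf']$ and
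$\|f\|^2=\E|f|^2$. For $\omega=(s,i)$, let $\partial_\omega$ be differentiation
in the $i$th entry of $g_s$. Its adjoint is
$\partial_\omega^*=g_\omega-\partial_\omega$, and
$\partial_\omega\partial_{\omega'}^*-\partial_{\omega'}^*\partial_\omega
=\delta_{\omega\omega'}$. The operator
$\sum_\omega\partial_\omega^*\partial_\omega$ multiplies a Hermite polynomial by
its degree. Hence, on $\cP_p$,
\begin{gather}
\sum_\omega\|\partial_\omega f\|^2\le p\|f\|^2,\label{eq:number}\\
\Big\|\sum_\omega\partial_\omega^*f_\omega\Big\|^2
=\sum_\omega\|f_\omega\|^2+\sum_{\omega,\omega'}
\ip{\partial_{\omega'}f_\omega}{\partial_\omega f_{\omega'}}
\le(p+1)\sum_\omega\|f_\omega\|^2.\label{eq:ccr}
\end{gather}
Write $\partial_s,\partial_s^*$ for the column vectors of operators belonging to
$g_s$. For $\R^d$ valued $u\in\cP_p$, these two formulas give
\begin{equation}\label{eq:iso}
\Big|\sum_s\|\partial_s^{*T}u\|^2-n\|u\|^2\Big|\le p\|u\|^2 .
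\end{equation}

The first lemma is the moment method in the operator form used by Bandeira et
al.\ (2026).

\begin{lemma}\label{lem:moment}
Let $W$ be a symmetric matrix of Gaussian polynomials of degree at most $\ell$.
If $|\ip{f}{Wf}|\le\kappa\|f\|^2$ on $\cP_{\ell q}$, then
$\Prob(\|W\|_\op>u\kappa)\le u^{-2q}\kappa^{-2}\,\E\|W\|_F^2$.
\end{lemma}
\begin{proof}
The compression of $W$ to $\cP_{\ell q}$ has norm at most $\kappa$. So
$\|Wf\|\le\kappa\|f\|$ on $\cP_{\ell(q-1)}$. Applying this to columns gives
$\E\|W^q\|_F^2\le\kappa^{2q-2}\E\|W\|_F^2$. Now use Markov's inequality.
\end{proof}

For $f=(f_a)$ and $h=(h_{st})_{s<t}$, define
\begin{gather*}
(\cU f)_s=\sum_aA_a\partial_s^*f_a,\qquad
(\cD f)_s=\sum_aA_a\partial_sf_a,\qquad
(\cR h)_a=\sum_{s<t}\partial_s^{*T}A_a\partial_t^*h_{st},\\
(\cS f)_{st}=\partial_s^{*T}(\cU f)_t,\qquad
(\cN f)_{st}=\partial_s^{*T}(\cD f)_t+\partial_t^{*T}(\cD f)_s\qquad(s<t).
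\end{gather*}
Substituting $g_s=\partial_s+\partial_s^*$ gives
$A(f)g_s=(\cU f+\cD f)_s$ and $g_s^TA(f)g_t=(\cS f+\cN f+\cR^*f)_{st}$. Therefore
\begin{equation}\label{eq:split}
\nu\hG=(\cS+\cN+\cR^*)^*(\cS+\cN+\cR^*).
\end{equation}
The operators $\cS,\cN,\cR,\cD^*$ do not lower the Hermite degree. So a bound
for any of them on $\cP_p$ also bounds its adjoint on $\cP_p$.

\begin{lemma}\label{lem:ops}
For $1\le p\le n$ and $f,h\in\cP_p$:
\begin{enumerate}
\item[(a)] $\|\cU f\|^2\le(n+p)\|f\|^2$ and
$\big|\|\cS f\|^2-\nu\ip{f}{\Gamma f}\big|\le Cpn\|f\|^2$;
\item[(b)] $\big|\|\cR h\|^2-m\|h\|^2\big|\le(2pv+p^2)\|h\|^2$;
\item[(c)] $\|\cD f\|^2\le\big(2v+p(vm)^{1/4}\big)\|f\|^2$ and
$\|\cN f\|^2\le4n\|\cD f\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Applying \eqref{eq:iso} to each row of $A(f)$ shows that $\|\cU f\|^2$ is
within $p\ip{f}{\Gamma f}$ of $n\ip{f}{\Gamma f}$. A second application shows
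that $\sum_{s,t}\|\partial_s^{*T}(\cU f)_t\|^2$ is within $(p+1)\|\cU f\|^2$ of
$n\|\cU f\|^2$. The terms with $s=t$ total at most $(p+2)\|\cU f\|^2$ by
\eqref{eq:ccr}. The other terms total $2\|\cS f\|^2$.

(b) Extend $h$ symmetrically with zero diagonal. Expand the square, and use the
commutation relation to move each $\partial$ to the right of each $\partial^*$.
The terms with two, one and no contractions give
\[
\|\cR h\|^2=m\|h\|^2+\sum_{s,t,t'}\ip{\partial_{t'}h_{st}}{V\partial_th_{st'}}
+\frac14\sum_{a,s,t,s',t'}
\ip{\partial_{s'}^TA_a\partial_{t'}h_{st}}{\partial_s^TA_a\partial_th_{s't'}} .
\]
By Cauchy--Schwarz and \eqref{eq:number}, the second term is at most
$2pv\|h\|^2$ in absolute value. Using Bessel's inequality as well, the third is
at most $p^2\|h\|^2/2$.

(c) By \eqref{eq:iso},
$\|\cN f\|^2\le2\sum_{s,t}\|\partial_s^{*T}(\cD f)_t\|^2\le4n\|\cD f\|^2$. It
remains to bound $\cD^*$. For $u=(u_{si})\in\cP_p$, formula \eqref{eq:ccr} gives
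\begin{equation}\label{eq:D}
\|\cD^*u\|^2=\sum_s\ip{u_s}{Vu_s}
+\sum\Theta_{(i,j'),(i',j)}\ip{\partial_{s'j'}u_{si}}{\partial_{sj}u_{s'i'}},
\end{equation}
where the last sum is over all indices and
$\Theta_{(i,j'),(i',j)}=\sum_a(A_a)_{ij}(A_a)_{i'j'}$. As a map on $d\times d$
matrices, $\Theta(Y)=\sum_aA_aY^TA_a$. It is symmetric. Also
$\|\Theta\|_\op\le v$, because
\[
|\ip{Y'}{\Theta(Y)}|\le\sum_a\|A_aY'\|_F\|Y^TA_a\|_F\le v\|Y'\|_F\|Y\|_F .
\]

Let $\mathcal H=\R^n\otimes\R^d$. Identify the polynomials of Hermite degree
$q\le p$ with the symmetric tensors in $\mathcal H^{\otimes q}$. Then
$\partial_\omega^*\partial_{\omega'}$ acts as the sum of the matrix unit
$e_\omega e_{\omega'}^T$ over the $q$ factors (Janson, 1997). Treat the index
$(s,i)$ of $u$ as an extra factor numbered $0$. The last term of \eqref{eq:D}
does not mix degrees, and on degree $q$ it is the quadratic form of
$\sum_{l=1}^qT_l$. Here $T_l$ swaps the $\R^n$ parts of factors $0$ and $l$, and
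acts as $\Theta$ on their $\R^d$ parts. Write $\Theta_{0l}$ for this last
action.

We show that the $T_l$ are almost orthogonal. Swaps are isometries, so for
$l\ne l'$ we may compute on $(\R^d)^{\otimes3}$:
\[
\|T_lT_{l'}\|_\op^2\le\|\Theta_{01}\Theta_{02}\|_F^2
=\tr(\Theta_{01}^2\Theta_{02}^2)=\tr(\Xi^2).
\]
Here $\Xi$ is the partial trace of $\Theta^2$ over its second factor. Its
entries are
\[
\Xi_{ii''}=\sum_{j',i',j}\Theta_{(i,j'),(i',j)}\Theta_{(i'',j'),(i',j)}
=\sum_{a,b}\Gamma_{ab}(A_aA_b)_{ii''}.
\]
Since $0\preceq\Gamma\preceq I$, we get $0\preceq\Xi\preceq V$ and
$\tr(\Xi^2)\le vm$. By (F3), $\|\sum_lT_l\|_\op\le v+p(vm)^{1/4}$. The first
term of \eqref{eq:D} is at most $v\|u\|^2$.
\end{proof}

\subsection{INVERSE MOMENTS}

\begin{lemma}\label{lem:small}
There is an absolute integer $C_0$ with the following property. Let $r\ge16$ be
an integer, and let $L\ne\{0\}$ have dimension at most $r^2$ and leverage at
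most $r$. Let $G,G'$ be independent standard Gaussian $d\times C_0r$ matrices.
Then
\[
\lambda_0=\min_{Y\in L,\ \|Y\|_F=1}\|G^TYG'\|_F^2/r^2
\qquad\text{satisfies}\qquad\E\lambda_0^{-8}\le e^{Cr}.
\]
\end{lemma}

\begin{proof}
For $Y$ with singular values $s_1\ge s_2\ge\cdots$, padded with zeros, put
\[
w_i=s_i^2+\frac1r\sum_{l>r}s_l^2\quad(1\le i\le r),\qquad
\Phi(Y)=\sum_{i=1}^r\log(1+w_i/r).
\]
Note that $\sum_iw_i=\|Y\|_F^2$.

{\bf Step 1: a covering bound.} Let
$K=\{Y\in L:\|Y\|_\op\le6\sqrt r,\ \|Y\|_F\le6r\}$. Let $W=\sum_a\gamma_aE_a$ be
a standard Gaussian element of $L$. For vectors $u_a\in\R^d$ and
$B_i=\sum_a(u_a)_iE_a$,
\[
\sum_{a,b}\ip{E_au_b}{E_bu_a}=\sum_{i,j,l}(B_i)_{lj}(B_j)_{li}
\le\sum_i\|B_i\|_F^2=\sum_a|u_a|^2,
\]
as in Proposition 1.3 of Bandeira et al.\ (2026). So \eqref{eq:ccr}, in the
variables $\gamma_a$, gives $\|\sum_a\partial_a^*E_af\|^2\le2r\|f\|^2$ on
$\cP_r$. Hence $|\ip{f}{Wf}|\le2\sqrt{2r}\|f\|^2$. Lemma~\ref{lem:moment} with
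$u=2$ and $q=r$, together with Markov's inequality for $\|W\|_F^2$, gives
$\Prob(W\in K)\ge1/2$.

It follows that
\begin{equation}\label{eq:cover}
\text{a ball of radius $\rho$ in $L$ is covered by at most $2e^{\rho^2/2}$
translates of $2K$.}
\end{equation}
This is the dual Sudakov argument (Ledoux and Talagrand, 1991). By symmetry of
$K$, we have $\Prob(W\in Y+K)\ge e^{-\|Y\|_F^2/2}/2$. Now take a maximal
disjoint family of translates $Y+K$ with $\|Y\|_F\le\rho$.

{\bf Step 2: a volume bound.} We show that for an absolute integer $C_1\ge1$,
\begin{equation}\label{eq:vol}
\int_Le^{-C_1r\Phi(Y)}\,dY\le e^{Cr^2}.
\end{equation}
For $Y\ne0$, let $j_0$ be the least integer $j\ge0$ with $\|Y\|_F\le2^j$. The
\emph{profile} of $Y$ is the list of positive integers
\[
b_j=\Big\lceil\sum_{i=1}^r\min(4^{-j}w_i,r)\Big\rceil,\qquad0\le j\le j_0 .
\]
For $j<j_0$ the sum is at least $1$. Also
$\sum_{j\ge0}\min(4^{-j}x,1)\le C\log(1+x)$. Therefore
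\begin{equation}\label{eq:profile}
\sum_jb_j\le1+Cr\Phi(Y).
\end{equation}

Suppose $Y,Y'$ have the same profile and $Y-Y'\in2^{j+3}K$. We claim that
$\|Y-Y'\|_F^2\le C4^jb_j$. By scaling, take $j=0$. If $w_r\ge r$ for either
matrix, then $b_0=r^2$ and the claim follows from the definition of $K$.
Otherwise let $\ell<r$ be the number of $i$ with $w_i(Y)\ge r$. Then
$\ell\le b_0/r$. Since $\sum_{l>r}s_l^2<r^2$,
\[
\sum_{l>\ell}s_l^2\le\sum_{\ell<i\le r}w_i+\ell r\le b_0 .
\]
The same holds for $Y'$. Thus $Y-Y'$ is within Frobenius distance $2\sqrt{b_0}$
of a matrix of rank at most $2b_0/r$. This gives
$\|Y-Y'\|_F^2\le(2b_0/r)\|Y-Y'\|_\op^2+4b_0\le Cb_0$, as claimed.

The set of matrices with a given profile lies in $2^{j_0+2}K$. By the claim, its
part in any translate of $2^{j+2}K$ lies in a ball of radius $2^j\sqrt{Cb_j}$.
By \eqref{eq:cover}, that part is covered by $e^{C_2b_j}$ translates of
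$2^{j+1}K$, with $C_2$ absolute. Descending from $j=j_0$ to $j=0$ covers the set
by $\exp(C_2\sum_jb_j)$ translates of $2K$. Comparison with the Gaussian
integral gives $\operatorname{vol}(2K)\le e^{72r^2}(2\pi)^{r^2/2}$. Summing over
profiles,
\[
\int_Le^{-(C_2+1)\sum_jb_j(Y)}\,dY\le
e^{Cr^2}\sum_{j_0\ge0}\Big(\sum_{b\ge1}e^{-b}\Big)^{j_0+1}\le2e^{Cr^2}.
\]
With \eqref{eq:profile}, this proves \eqref{eq:vol}.

{\bf Step 3: a fixed matrix.} Put $C_0=8(C_1+1)$ and $n_0=C_0r$. Let $h_l$ be
independent standard Gaussian vectors in $\R^{n_0}$. Integrating over $G$ gives
\[
\E\,e^{-\|G^TYG'\|_F^2/(2r^2)}
=\E\det\Big(I+r^{-2}\sum_ls_l^2h_lh_l^T\Big)^{-n_0/2}.
\]
The right side is a symmetric convex function of $(s_l^2)$. The vector
$(w_1,\dots,w_r,0,\dots)$ majorizes $(s_l^2)$, so substituting it can only
increase the value.

After this substitution, the determinant is the Gram determinant of the vectors
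$(e_i,\sqrt{w_i}\,h_i/r)$, $i\le r$. By Gram--Schmidt it is at least
$\prod_i(1+w_i\chi_i/r^2)$, where $\chi_i$ is the squared distance from $h_i$ to
the span of $h_1,\dots,h_{i-1}$. The $\chi_i$ are independent
$\chi^2_{n_0-i+1}$ variables. Weaken the exponent $-n_0/2$ to $-n_0/8$, and use
\[
1+w_i\chi_i/r^2\ge(1+w_i/r)\min(1,\chi_i/r).
\]
Since $\E\chi_i^{-n_0/8}\le(3n_0/4-r)^{-n_0/8}\le r^{-n_0/8}$, we obtain
\begin{equation}\label{eq:fixed}
\E\,e^{-\|G^TYG'\|_F^2/(2r^2)}\le2^re^{-(C_1+1)r\Phi(Y)}.
\end{equation}

{\bf Step 4: integration over $L$.} Let $H$ be the matrix of the form
$\|G^TYG'\|_F^2/r^2$ on $L$. Since $\|Y\|_F^2/r\le e^{\Phi(Y)}$, the bounds
\eqref{eq:vol} and \eqref{eq:fixed} give
\[
\E\int_L(\|Y\|_F^2/r)^r\,e^{-\ip{Y}{HY}/2}\,dY\le e^{Cr^2}.
\]
In particular $H\succ0$ almost surely. In the factor $\|Y\|_F^2$, keep only the
coordinate along the bottom eigenvector of $H$. Since $(2r-1)!!\ge(r/e)^r$, the
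integral is at least $(\det H)^{-1/2}(e\lambda_0)^{-r}$. Thus
$\E[(\det H)^{-1/2}\lambda_0^{-r}]\le e^{Cr^2}$. As $r\ge16$, Cauchy--Schwarz
and Jensen's inequality give
\[
\E\lambda_0^{-8}\le e^{Cr}\big(\E(\det H)^{8/r}\big)^{1/2}.
\]
Let $\bar h=\tr H/\dim L$. By the AM--GM inequality,
$(\det H)^{8/r}\le1+\bar h^{8r}$. For $\|Y\|_F=1$, Minkowski's inequality over
$G$ and then over $G'$ bounds the $L^{8r}$ norm of $\|G^TYG'\|_F^2$ by
$\|\chi^2_{n_0}\|_{L^{8r}}^2\le(n_0+16r)^2$. So $\E\bar h^{8r}\le e^{Cr}$, which
completes the proof.
\end{proof}

\begin{lemma}\label{lem:inverse}
Let $\lambda_1=\lambda_{\min}(\hG+I-\Gamma)$. If $n\ge C(1+v+\sqrt m)$, then
$\E\lambda_1^{-4}\le C$.
\end{lemma}

\begin{proof}
Let $\delta$ be a small absolute constant and $r=\lfloor\delta n\rfloor$. By the
hypothesis, we may assume that $2v\le r$, $2m\le r^2$, and $n$ is large in terms
of $\delta$.

Take $q=\lceil4\log n\rceil$ and $p=4q$. Then $2v+p(vm)^{1/4}\le2\delta n$. Let
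$\Gamma'_{ab}=n^{-1}\sum_sg_s^TA_aA_bg_s$. By \eqref{eq:split} and
Lemma~\ref{lem:ops}, on $\cP_p$,
\[
|\ip{f}{(\hG-\Gamma)f}|\le C\sqrt\delta\|f\|^2\le\tfrac14\|f\|^2,\qquad
0\le\ip{f}{\Gamma'f}=\tfrac1n\|\cU f+\cD f\|^2\le2\|f\|^2 .
\]
By (F1), $\E\|\hG-\Gamma\|_F^2\le\E(\tr\hG)^2\le Cn^4$, and likewise
$\E\|\Gamma'\|_F^2\le Cn^4$. By Lemma~\ref{lem:moment} with $u=2$, the event
$\{\lambda_1\ge1/2,\ \|\Gamma'\|_\op\le4\}$ has probability at least $1/2$.

Let $G=(g_1,\dots,g_n)$ lie in this event, and add a matrix $E$ with
$\|E\|_F\le\sqrt n/50$. For $|c|=1$, the matrix $G^TA(c)G$ changes in Frobenius
norm by at most
\[
2\|E\|_F\|A(c)G\|_F+\|E\|_F^2\le0.081\,n .
\]
Since $\sqrt\nu\ge n/2$, the number $\sqrt{\lambda_1}$ changes by at most
$0.17$, and so stays above $1/2$. By (F2),
\begin{equation}\label{eq:tail}
\Prob(\lambda_1<1/4)\le e^{-n/5000}.
\end{equation}

To treat this rare event, write $c=c'+c''$, where $c'$ is the component in the
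eigenspaces of $\Gamma$ with eigenvalues at least $1/2$. If there are none, then
$\lambda_1\ge1/2$ always. Otherwise the matrices $A(c')$ form a space of
dimension at most $2m$ and leverage at most $2v$. Apply Lemma~\ref{lem:small} to
this space and two disjoint blocks of $C_0r$ columns. This gives
$c'^T\hG c'\ge\lambda_0|c'|^2/n^2$. With $\rho=c^T(\hG+I-\Gamma)c$, we have
\[
|c''|^2\le2\rho,\qquad c'^T\hG c'\le2\rho+2|c''|^2\tr\hG .
\]
Hence $\lambda_1^{-1}\le2+2n^2\lambda_0^{-1}(1+2\tr\hG)$. By Minkowski's
inequality, $\tr\hG$ has $L^{16}$ norm at most $Cm$. H\"older's inequality and
\eqref{eq:tail} now give
\[
\E\lambda_1^{-4}\le4^4+n^Ce^{C\delta n}e^{-n/20000}.
\]
This is bounded if $\delta$ is small enough.
\end{proof}

\subsection{PROOF OF THEOREM \ref{thm:upper}}

Let $B_\perp=B-A(c_\lambda)$. Fix a fold, which leaves $n\ge k/3$ columns for
fitting, and let $\Delta=\hat c-c_\lambda$. Subtracting the normal equations for
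$\hat c$ and $c_\lambda$ gives $(\hG+I-\Gamma)\Delta=\xi$, where
\[
\xi_a=\frac1\nu\sum_{s<t}(g_s^TA_ag_t)(g_s^TB_\perp g_t)-\ip{A_a}{B_\perp}.
\]
This is a centered U-statistic. Its kernel has second moment at most
$9\|A_a\|_F^2\|B_\perp\|_F^2$. Given $g_s$, the kernel has mean
$g_s^TA_aB_\perp g_s$, whose variance is at most $2\|A_aB_\perp\|_F^2$. Since
$\sum_a\|A_aB_\perp\|_F^2\le v\|B_\perp\|_F^2$, we get
\[
\E|\xi|^2\le(8v/n+9m/\nu)\|B_\perp\|_F^2 .
\]
By Lemma~\ref{lem:inverse} and (F1),
\[
\E|\Delta|^2\le(\E\lambda_1^{-4})^{1/2}(\E|\xi|^4)^{1/2}
\le C(v/k+m/k^2)\|B_\perp\|_F^2 .
\]

Now $\hat\theta-\hat\theta(c_\lambda)=-k^{-1}\sum_iW_i$, where
$W_i=\sum_{s\in I_i}z_s(A(\Delta^{(i)}))$. The vector $\Delta^{(i)}$ is
independent of fold $i$. So $\E W_i=0$ and
$\E W_i^2\le2|I_i|\,\E|\Delta^{(i)}|^2$. Unbiasedness follows, and so does the
first bound, because $(\sum_iW_i)^2\le J\sum_iW_i^2$.

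If $\lambda=0$, then $B_\perp$ is orthogonal to $L$. Conditioning on the columns
outside $I_i$ shows that $\E[W_iz_s(B_\perp)]=0$ for every $s$. Hence
$\Var\hat\theta=\sigma^2+\E(\hat\theta-\hat\theta(c_0))^2$. \qed

\subsection{PROOF OF THEOREM \ref{thm:lower} AND OBSERVATION 3}\label{app:lower}

We bound $\Lambda_T$ for finite $T$ and then use monotone convergence. Below,
$Z$ is an independent standard Normal variable.

{\bf The leverage bound.} Let $q=\lfloor v\rfloor-1$. The data vectors are
$e_0,\dots,e_q$ and
\[
x=\theta e_0+\sum_{j=1}^qb_je_j+e_{q+1}.
\]
The target is $\ip{e_0}{x}=\theta$. The margins are $\ip{e_0}{e_j}$ for
$0\le j\le q$, padded with zero margins. The leverage is $1+q/2\le v$, and
$\sigma^2=1/k$.

The sketch is a linear regression with $k$ observations, $q+1$ standard Gaussian
regressors and unit noise. Give $(\theta,b)$ a centered Normal prior with
covariance $\tau^2I$. As $\tau\to\infty$, the posterior variance of $\theta$
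increases to the inverse squared distance from its regressor to the span of the
others. This squared distance is $\chi^2_{k-q}$, or zero if $k\le q$. By (F4),
$\Lambda_T\ge\E\min\{T,kZ^2/\chi^2_{k-q}\}$. Hence
$\Lambda_\infty\ge k/(k-q-2)_+\ge(1-v/k)_+^{-1}$.

{\bf The dimension bound.} Let $d=mb$ with $b$ large. Let $P_1,\dots,P_m$
project onto disjoint blocks of $b$ coordinates. For $Y\succeq0$ and a Haar
orthogonal matrix $U$, let $X$ be $I_d$ stacked on $UY^{1/2}$. Margin $a$ is the
total squared norm of block $a$ of the first $d$ rows. The target is the total
squared norm of the last $d$ rows. Then
\[
A_a=P_a,\qquad\mu_a=b,\qquad B=Y,\qquad\theta=\tr Y,
\]
and the leverage is $1/b\le v$. With $G=(g_1,\dots,g_k)$, the sketch is
$(G,UY^{1/2}G)$. It can be simulated from $(G,G^TYG)$. So every estimator agrees
in law with a randomized function of this pair, which we set to zero when
$G^TYG\not\succeq0$.

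Take the prior $Y=tI+W+\tau W'$. Here $W$ and $W'$ are independent standard
Gaussian elements of the symmetric matrices and of $L$, respectively. Given
$(G,G^TYG)$, the target is Normal with variance
\[
s_\tau^2=\min_Q\Big\{\|I-GQG^T\|_F^2
+\tau^2\|\operatorname{proj}_L(I-GQG^T)\|_F^2\Big\},
\]
where $Q$ ranges over symmetric $k\times k$ matrices. This does not depend on
$t$, and $\Prob(Y\succeq0)\to1$ as $t\to\infty$. As $\tau\to\infty$, $s_\tau^2$
increases to
\[
s^2=\inf\{\|I-GQG^T\|_F^2:\ I-GQG^T\perp L\}\in[0,\infty].
\]
Since $I\in L$, we also have $\sigma^2\le2\|W\|_F^2/k$. By (F4), for every
$\eta>0$,
\begin{equation}\label{eq:bayes}
\Lambda_T\ge\E\min\Big\{T,\frac{ks^2Z^2}{(1+\eta)d^2}\Big\}
-T\,\Prob\big(2\|W\|_F^2>(1+\eta)d^2\big).
\end{equation}
The last probability tends to zero as $b\to\infty$.

A feasible $Q$ satisfies $\ip{Q}{G^TAG}=\tr A$ for all $A\in L$. Therefore
$\|Q\|_F\ge1/R_b$, where
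\[
R_b=\min\{\|G^TAG\|_F:\ A\in L,\ \tr A=1\}.
\]
Taking $A=I$ gives $\|I-GQG^T\|_F^2=\|GQG^T\|_F^2-d$. Hence
\[
s^2\ge\lambda_{\min}(G^TG)^2/R_b^2-d .
\]
Let $b\to\infty$ with $k$ and $m$ fixed. Then $G^TG/d\to I_k$. The matrices
$(G^TP_aG-bI_k)/\sqrt{2b}$ converge in law to independent standard Gaussian
elements of the symmetric $k\times k$ matrices. The feasible $A$ in $R_b$ are
$I/d+\sum_au_aP_a$ with $\sum_au_a=0$. So $R_b^2/k$ converges in law to $\rho$,
the squared distance from a unit vector to the span of $m-1$ independent
standard Gaussian vectors in dimension $k(k+1)/2$. Letting $\eta\to0$ in
\eqref{eq:bayes} gives
\begin{equation}\label{eq:beta}
\Lambda_T(k,m,v)\ge\E\min\{T,Z^2/\rho\},\qquad
\E\rho=\Big(1-\frac{2(m-1)}{k(k+1)}\Big)_+ .
\end{equation}
Let $T\to\infty$ and apply Jensen's inequality. \qed

{\bf Other sketches.} In either construction, replace $X$ by $XO$, where $O$ is
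a Haar $d\times D$ matrix with orthonormal rows. This preserves $\Sigma$,
$\sigma$ and the leverage. Write the sketching matrix as $S=S_1S_2$, where $S_1$
has $k$ orthonormal columns. Then $OS_1$ is independent of $S$. As $D\to\infty$,
$\sqrt D\,OS_1$ converges in total variation to a standard Gaussian matrix
(Diaconis et al., 1992). So $(S,XOS)$ can be simulated from a Gaussian sketch
with vanishing error. The bounds above are Bayes bounds for a bounded loss, so
they carry over.

\subsection{PROOF OF THEOREM \ref{thm:sharp}}

The variable $\rho$ in \eqref{eq:beta} is constant or has a Beta law with
variance $O(k^{-2})$. It therefore tends to $(1-\alpha)_+$ in probability, which
proves the lower bound.

For the upper bound it suffices to prove the last statement of the theorem,
since we may then let $J\to\infty$. Take any sequence of admissible problems.
Passing to a subsequence and decreasing $\alpha$ if necessary, assume that
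$m=\dim L$ satisfies $2m/k^2\to\alpha$. Scale so that $\|B_\perp\|_F=1$, and add
$A_0=B_\perp$ to the orthonormal family $A_1,\dots,A_m$. All operators below
refer to this enlarged family, whose leverage is at most $v+1=o(k)$. For each
fold, $(m+1)/\nu\to\beta$.

The fitted residual is $B-A(\hat c)=\sum_{a\ge0}u_aA_a$, where $u$ minimizes
$u^T\hG u$ subject to $u_0=1$. So $u$ is proportional to $\hG^{-1}e_0$ when
$\hG$ is invertible. With $z_s=(z_s(A_a))_{a\ge0}$,
\begin{equation}\label{eq:err}
\frac{\hat\theta-\theta}\sigma
=\frac1{\sqrt{2k}}\sum_i\sum_{s\in I_i}z_s^Tu^{(i)} .
\end{equation}

{\bf Step 1: conditioning.} Let $q=\lceil\log^2n\rceil$. By \eqref{eq:split} and
Lemma~\ref{lem:ops}, on $\cP_{4q}$,
\[
|\ip{f}{(\hG-(1+\beta)I)f}|\le(2\sqrt\beta+o(1))\|f\|^2 .
\]
Apply Lemma~\ref{lem:moment} with $\kappa=2\sqrt\beta+\eta$ and $u=1+\eta$, for
a small fixed $\eta>0$. The Frobenius factor there is polynomial in $n$, and
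$2\sqrt\beta<1+\beta$. So $\|\hG^{-1}\|_\op$ is bounded by a constant depending
on $\beta$, with probability tending to one.

{\bf Step 2: a series for $u$.} Let $S=\cS/\sqrt\nu$ and $R=\cR/\sqrt\nu$. On
polynomials of any fixed degree, Lemma~\ref{lem:ops} gives, in operator norm,
\[
S^*S=I+o(1),\qquad R^*R=\beta I+o(1),\qquad\cN/\sqrt\nu=o(1).
\]
Put $\varphi_j=(RS)^je_0$. It has Hermite degree exactly $4j$, so these vectors
are orthogonal, and $\|\varphi_j\|^2\to\beta^j$. By \eqref{eq:split}, up to
$o(1)$ in $L^2$,
\[
\hG\varphi_0=\varphi_0+\varphi_1,\qquad
\hG\varphi_j=\beta\varphi_{j-1}+(1+\beta)\varphi_j+\varphi_{j+1}\quad(j\ge1).
\]
For fixed $\ell\ge1$, let $\psi=\sum_{j=0}^\ell(-1)^j\varphi_j$. Then
$\limsup\|\psi\|^2\le1/(1-\beta)$, and
\[
\hG\psi=(1-\beta)e_0+(-1)^\ell(\beta\varphi_\ell+\varphi_{\ell+1})+o(1).
\]
Lemma~\ref{lem:ops}(b), applied to the single matrix $A_0$, shows that
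coordinate $0$ of $\varphi_j$ is $o(1)$ for $j\ge1$. So $\psi_0\to1$ in $L^2$.
By Step 1, $(1-\beta)\hG^{-1}e_0$ differs from $\psi$ by
$O_{\Prob}(\beta^{\ell/2})+o_{\Prob}(1)$. Dividing by coordinate $0$ gives, for
every $\eta>0$,
\begin{equation}\label{eq:approx}
\lim_{\ell\to\infty}\limsup_{k\to\infty}\Prob(|u-\psi|>\eta)=0 .
\end{equation}

{\bf Step 3: dependence on one column.} Let $\E_t$ denote integration over $g_t$
alone. Define
\[
Q_tf=\big(\E_t[z_t(A_b)f]\big)_b,\qquad[f]^2=\sum_t\|Q_tf\|^2 .
\]
We claim that $[\psi]\to0$. Since $[e_0]=0$, it suffices to show that on
$\cP_p$, for fixed $p$,
\begin{equation}\label{eq:semi}
[Sf]\le C[f]+o(1)\|f\|,\qquad[Rh]\le C[h]+o(1)\|h\| .
\end{equation}
The terms of $S$ and $R$ indexed by pairs that avoid $t$ commute with $Q_t$. By
Lemma~\ref{lem:ops}, they contribute $C[f]$ and $C[h]$. For the other terms, two
integrations by parts give, for $\R^d$ valued $w$,
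\[
\E_t[z_t(A_b)\,\partial_t^{*T}w]=2\E_t[\partial_t^TA_bw].
\]
For $S$, take $w=(\cU f)_s$. By Bessel's inequality and \eqref{eq:number}, the
total squared contribution is at most
\[
\frac4\nu\sum_{s,t,i}\|\partial_{ti}(\cU f)_s\|^2
\le\frac{4(p+1)(n+p)}\nu\|f\|^2=o(1)\|f\|^2 .
\]
For $R$, entry $(a,b)$ of the remaining part is
$2\nu^{-1/2}\E_t\sum_{s\ne t}\partial_s^{*T}A_aA_b\partial_th_{st}$. We have
$\sum_{a,b}|A_aA_bx|^2\le(v+1)^2|x|^2$. By \eqref{eq:ccr} and \eqref{eq:number},
the total squared contribution is at most
\[
\frac{8p(p+1)(v+1)^2}\nu\|h\|^2=o(1)\|h\|^2 .
\]
This proves \eqref{eq:semi}.

{\bf Step 4: the variance.} Let $\zeta$ be the right side of \eqref{eq:err} with
each $u^{(i)}$ replaced by $\psi^{(i)}$. The sum over fold $i$ has second moment
$2|I_i|\,\|\psi^{(i)}\|^2$.

Let $s\in I_i$ and $t\in I_j$ with $i\ne j$. Then $\psi^{(i)}$ does not involve
$g_s$, and $\psi^{(j)}$ does not involve $g_t$. Conditioning on all other
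columns gives
\[
\E\big[(z_s^T\psi^{(i)})(z_t^T\psi^{(j)})\big]
=\sum_{a,b}\E\Big[\E_t[z_t(A_b)\psi^{(i)}_a]\;\E_s[z_s(A_a)\psi^{(j)}_b]\Big].
\]
This is at most $\|Q_t\psi^{(i)}\|\,\|Q_s\psi^{(j)}\|$ in absolute value. The
sum over $s$ and $t$ is thus at most $k[\psi^{(i)}][\psi^{(j)}]=o(k)$. Therefore
$\limsup\E\zeta^2\le1/(1-\beta)$.

Given the columns outside $I_i$, replacing $u^{(i)}$ by $\psi^{(i)}$ changes
\eqref{eq:err} by a variable with second moment at most
$|u^{(i)}-\psi^{(i)}|^2$. The function $\min\{T,x^2\}$ is bounded and Lipschitz.
So \eqref{eq:approx} yields
\[
\limsup_{k\to\infty}\E\min\{T,(\hat\theta-\theta)^2/\sigma^2\}\le1/(1-\beta).
\tag*{\qed}
\]

\subsection{PROOFS FOR KNOWN NORMS}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The rank is $N$ because $\Sigma\succeq\eta I$. View $u_a$ and $e_a$ as vectors
in $\R^{r+N}$. The space $L$ lies in the orthogonal sum of three spaces: the
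symmetric matrices on $\R^r$, the span of the $u_ae_a^T+e_au_a^T$, and the span
of the $e_ae_a^T$. Since $\sum_au_au_a^T=(N/r)I_r$,
\[
v\le\frac{r+1}2+\frac N{2r}+\frac32\le C\sqrt N .
\]
Also $m\le N$. So Theorem~\ref{thm:upper} gives $\Var\hat\theta\le2\sigma^2$
when $k\ge C\sqrt N$.

Consider the matrices diagonal in the first basis, and the traceless matrices
diagonal in each other basis. These spaces are mutually orthogonal, and their
dimensions sum to $r(r+1)/2$. Hence, for any $i,j$,
\[
\tfrac12(u_iu_j^T+u_ju_i^T)=\sum_ac_au_au_a^T\quad\text{with }|c|\le1 .
\]
Each matrix $D_{ab}=x_ax_b^T-(1-\eta)u_au_b^T$ has squared Frobenius norm at
most $2\eta$, and the $D_{aa}$ are mutually orthogonal. For the target
$\ip{x_i}{x_j}$,
\[
\|B-A(c)\|_F=\Big\|\tfrac12(D_{ij}+D_{ji})-\sum_ac_aD_{aa}\Big\|_F
\le2\sqrt{2\eta}.
\]
Thus $\sigma^2\le16\eta/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
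In this proof, constants may depend on $\gamma$. Let $\tau=\lambda/N$ and
$r=\tau^{-1/\gamma}=k/\kappa_\gamma\ge1$. On symmetric matrices, define
\[
\widehat\cC=\frac1N\sum_a\ip{x_ax_a^T}{\cdot}\,x_ax_a^T,\qquad
\cC=\E\widehat\cC,\qquad P=\widehat\cC(\widehat\cC+\tau)^{-1}.
\]
Let $\Pi$ be the linear map that sends each operator $\ip{A}{\cdot}A$ to $A^2$.
It preserves order and trace. The definitions give $V_\lambda=\Pi(P)$ and
$B-A(c_\lambda)=(I-P)B$.

By the Gaussian fourth moment formula, $\cC$ is the sum of a positive rank one
operator and the operator $\cC'$ that multiplies entry $(i,j)$ by
$2(ij)^{-\gamma}$. Operator convexity of the inverse gives
\[
P\preceq\cC(\cC+\tau)^{-1}+\mathcal E,\qquad
\mathcal E=\tau(\cC+\tau)^{-1}(\widehat\cC-\cC)(\cC+\tau)^{-1}.
\]
Here $\mathcal E$ is a centered average of independent positive operators with
traces at most $|x_a|^4/\tau$. Since $\E|x_a|^8\le C$, Chebyshev's inequality
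shows that
\[
\|\widehat\cC-\cC\|_\op\le\tau/2,\qquad\tr\mathcal E\le1,\qquad
\|\Pi(\mathcal E)\|_F\le1,
\]
except with probability $C/(N\tau^2)\le\delta$. We work on this event.

The operator $\cC(\cC+\tau)^{-1}$ exceeds $\cC'(\cC'+\tau)^{-1}$ by a positive
rank one operator of norm at most $1$. Hence
\begin{align*}
v_\lambda&\le2+\sum_j\min\{1,2j^{-\gamma}/\tau\}\le Cr,\\
m_\lambda&\le2+\sum_{i,j}\min\{1,2(ij)^{-\gamma}/\tau\}\le Cr\log(2r).
\end{align*}
For $\kappa_\gamma$ large, Theorem~\ref{thm:upper} applies and bounds the mean
squared error by $C\sigma_\lambda^2$. Finally,
\[
\|(I-P)B\|_F^2\le\tau\ip{B}{(\widehat\cC+\tau)^{-1}B}
\le2\tau\ip{B}{(\cC'+\tau)^{-1}B}.
\]
For $B=(xx'^T+x'x^T)/2$ we have $\E B_{ij}^2\le(ij)^{-\gamma}$. Therefore
\[
\E\sigma_\lambda^2\le\frac4k\sum_{i,j}\min\{(ij)^{-\gamma},\tau\}
\le\frac{C\tau r\log(2r)}k\le Ck^{-\gamma}\log k.\qedhere
\]
\end{proof}

\end{document}
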